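\documentclass[conference]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\mmse}{\textnormal{\textsf{mmse}}}

\begin{document}

\title{Information loss as quadratic variation\\ in smooth Fokker-Planck channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wibisono, Jog, and Loh showed that along a stochastic differential equation (SDE), KL divergence and mutual information each decay at a rate equal to half a weighted Fisher information. We give a short proof for channels with smooth positive densities. The likelihood ratio is a martingale backward in time, its quadratic variation can be read off forward in time, and quadratic variation is the same in both directions. The argument uses neither the Fokker-Planck equation nor the time-reversed SDE, and it gives the integrated identities with no assumption on tails. The derivative forms follow wherever the quantities involved are finite and continuous in time, as they are under the original assumptions.
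\end{abstract}

\section{Introduction}

The rate at which noise destroys information can often be expressed as an estimation error. For Gaussian noise, this is the content of De Bruijn's identity~\cite{Sta59}, the I-MMSE relation of Guo et al.~\cite{GSV05}, and its mismatched version due to Verd\'u~\cite{Ver10}. Wibisono, Jog, and Loh~\cite{WJL17} treated channels driven by a general SDE with diffusion matrix $b_t$. For smooth, rapidly decreasing densities, their main result is
\begin{equation}\label{Eq:Main}
\frac{d}{dt} I(X_0;X_t) = -\frac12 J_{b_t}(X_0;X_t),
\end{equation}
where the mutual Fisher information on the right is a weighted minimum mean square error (mmse). They also gave companion formulas for KL divergence and entropy.

Two kinds of proof are known for such identities. The first differentiates under the integral sign, substitutes the Fokker-Planck equation, and integrates by parts until the drift cancels. This is the method of~\cite{WJL17} and of its extension to jump-diffusions~\cite{FZGW25}. The shortest version we know first rewrites the equation as a continuity equation~\cite{PT06,Yam13}. That calculation is brief, but it assumes that the derivative may be moved inside the integral and that the boundary terms vanish.

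The second kind is due to Fontbona and Jourdain~\cite{FJ16}, whose work is the closest to ours; see also Karatzas et al.~\cite{KST20}. They use the fact that the likelihood ratio of two outputs is a backward martingale, and obtain the integrated KL identity from It\^o's formula. The difficulty is to identify this martingale. They do so with a time-reversal theorem for diffusions, an extremality hypothesis on the reversed martingale problem, and Girsanov theory. Their result covers nonsmooth densities, which ours does not.

Our observation is that, for smooth positive densities, the martingale need not be identified. Only its quadratic variation matters, and \emph{a sum of squared increments does not change when it is read backward}. The quadratic variation can therefore be taken from the original SDE. The resulting proof consists of the Markov property and one use of It\^o's formula in each direction of time. There is no partial differential equation, no boundary term, and no drift to cancel.

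The backward martingale, and the idea of applying a convex function to it, come from~\cite{FJ16}. Remark~1.8 there also uses the time symmetry of local times, to restate in forward time a formula already proved. Our contribution is to use the symmetry of quadratic variation to prove the formula itself. The identities are not new.

Section~\ref{SecBackground} fixes the assumptions and tools, Section~\ref{SecMain} states the results, and Section~\ref{SecDiscussion} comments on the scope of the method. All proofs are in the appendices; the central one is Appendix~\ref{AppKL}.

\section{Background and problem setup}
\label{SecBackground}

\subsection{The SDE channel}

We work in any dimension $d$, on an open set $U \subseteq \R^d$. The channel is
\begin{equation}\label{Eq:SDE}
dX_t = a(X_t,t)\,dt + \sigma(X_t,t)\,dW_t,
\end{equation}
where $W$ is a standard Brownian motion, $a$ and $\sigma$ are continuous, and $b_t(x) = \sigma(x,t)\sigma(x,t)^\top$ is positive definite. For every input law, we require the solution to stay in $U$ for all time and to be Markov, with transition kernels $P_{s,t}$ that do not depend on the input. This holds for the smooth Lipschitz coefficients considered in~\cite{WJL17}.

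Call a family of densities $p_t(x)$ \emph{regular} if it is positive on $U \times (0,\infty)$ and has jointly continuous derivatives there, up to second order in $x$ and first order in $t$. The densities in~\cite{WJL17} are smooth and, implicitly, positive. That paper also adopts a blanket convention of rapid decay, which we record as follows:
\begin{itemize}
\item[(D)] The integrals under consideration converge and can be differentiated in $t$ under the integral sign, and integration by parts produces no boundary terms.
\end{itemize}
Our integrated identities do not use (D). To differentiate them, we need only that the quantities in them be finite and continuous in $t$, which (D) includes.

\subsection{Quadratic variation}

Write $[Y]$ for the quadratic variation of a continuous semimartingale $Y$, and let $\|v\|_b^2 = v^\top b v$. Besides optional stopping, we use two textbook facts~\cite[Ch.~IV, \S1 and \S3]{RY99}.

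\subsubsection{Squared increments}
Along deterministic partitions $(u_i)$ of $[s,t]$ with mesh tending to zero,
\begin{equation}\label{Eq:QV}
\sum_i (Y_{u_{i+1}} - Y_{u_i})^2 \to [Y]_t - [Y]_s
\end{equation}
in probability. The left side does not refer to a filtration.

\subsubsection{It\^o's formula}
If $X$ solves~\eqref{Eq:SDE} and $g_u(x)$ is $C^2$ in $x$ and $C^1$ in $u$, then $Y_u = g_u(X_u)$ is a continuous semimartingale with
\begin{equation}\label{Eq:Ito1}
d[Y]_u = \|\nabla g_u(X_u)\|^2_{b_u(X_u)}\,du.
\end{equation}
If $M$ is a positive continuous martingale and $f$ is $C^2$ on $(0,\infty)$, then
\begin{equation}\label{Eq:Ito2}
f(M_v) = f(M_0) + N_v + \frac12\int_0^v f''(M)\,d[M],
\end{equation}
where $N$ is a continuous local martingale with $N_0 = 0$.

\section{Main results}
\label{SecMain}

\subsection{Weighted Fisher information}

We use the notation of~\cite{WJL17}. For densities $p$ and $q$, the KL divergence is $K(p\,\|\,q) = \int p\log(p/q)$. The Fisher information and relative Fisher information with weight $b$ are
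\[
J_b(p) = \int p\,\|\nabla\log p\|_b^2, \quad
J_b(p\,\|\,q) = \int p\,\Big\|\nabla\log\frac pq\Big\|_b^2 .
\]

Let the input $X_0$ have an arbitrary law $\mu$. Let $p_t(y|x)$ be a jointly measurable density of $X_t$ given $X_0 = x$, and let $p_t(y) = \int p_t(y|x)\,\mu(dx)$. Put $J_b(X_t) = J_b(p_t)$ and $J_b(X_t|X_0) = \int J_b(p_t(\cdot|x))\,\mu(dx)$. The \emph{mutual Fisher information} is
\[
J_b(X_0;X_t) = J_b(X_t|X_0) - J_b(X_t).
\]
The posterior of $X_0$ given $X_t = y$ has density $p_t(y|x)/p_t(y)$ with respect to $\mu$. The \emph{statistical Fisher information} is the weighted mean square of its logarithmic gradient in $y$, that is,
\begin{equation}\label{Eq:Phi}
\Phi_b(X_0|X_t) = \int J_b\big(p_t(\cdot|x)\,\|\,p_t\big)\,\mu(dx).
\end{equation}

\subsection{Relation to estimation}

Let $\varphi_t$ be the score $\nabla_y \log p_t(y|x)$ evaluated at $(x,y) = (X_0,X_t)$, and let
\[
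\mmse_b(\varphi_t|X_t) = \E\big\|\varphi_t - \E[\varphi_t|X_t]\big\|^2_{b(X_t)}.
\]
By the Pythagorean theorem, the last three quantities coincide. This is the content of Theorems~2 and~4 in~\cite{WJL17}, and we include the short proof.

\begin{lemma}\label{Lem:Pyth} [Proof in Appendix~\ref{AppPyth}]
Suppose $p_t$ and all $p_t(\cdot|x)$ are regular. At any $t>0$ with $J_{b_t}(X_t|X_0) < \infty$, we have $\E[\varphi_t|X_t] = \nabla\log p_t(X_t)$ and
\[
\Phi_{b_t}(X_0|X_t) = \mmse_{b_t}(\varphi_t|X_t) = J_{b_t}(X_0;X_t).
\]
\end{lemma}

\subsection{De Bruijn identities}

We first record the standard fact that, for convex $f \ge 0$, one may take expectations in~\eqref{Eq:Ito2} without checking integrability. This is why no tail condition appears below.

\begin{lemma}\label{Lem:Convex} [Proof in Appendix~\ref{AppConvex}]
Let $(M_v)_{0\le v\le T}$ be a positive continuous martingale, and let $f\colon(0,\infty)\to[0,\infty)$ be convex and $C^2$. Then, as an identity in $[0,\infty]$,
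\[
\E f(M_T) = \E f(M_0) + \frac12\,\E\int_0^T f''(M)\,d[M].
\]
\end{lemma}

\subsubsection{KL divergence}

We apply this to the likelihood ratio of two outputs, run backward in time. The result contains Theorem~6 of~\cite{WJL17}.

\begin{theorem}\label{Thm:KL} [Proof in Appendix~\ref{AppKL}]
Let $p_t$ and $q_t$ be regular output densities of the channel~\eqref{Eq:SDE}. For $0<s<t$, as an identity in $[0,\infty]$,
\begin{equation}\label{Eq:KL}
K(p_s\,\|\,q_s) = K(p_t\,\|\,q_t) + \frac12\int_s^t J_{b_u}(p_u\,\|\,q_u)\,du.
\end{equation}
If the divergence is finite near $t$ and the integrand is finite and continuous at $t$, as is the case under \textnormal{(D)}, then
\[
\frac{d}{dt}K(p_t\,\|\,q_t) = -\frac12 J_{b_t}(p_t\,\|\,q_t).
\]
\end{theorem}

The same proof allows $s=0$ when the densities are regular up to time zero.

\subsubsection{Mutual information}

Averaging~\eqref{Eq:KL} over the input gives~\eqref{Eq:Main}, which is Theorem~7 of~\cite{WJL17}, in every dimension.

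\begin{theorem}\label{Thm:I} [Proof in Appendix~\ref{AppI}]
Suppose $p_t$ and all $p_t(\cdot|x)$ are regular. For $0<s<t$, as an identity in $[0,\infty]$,
\begin{equation}\label{Eq:I}
I(X_0;X_s) = I(X_0;X_t) + \frac12\int_s^t \Phi_{b_u}(X_0|X_u)\,du.
\end{equation}
If $I(X_0;X_u)$ and $J_{b_u}(X_u|X_0)$ are finite for $u$ near $t$, and $J_{b_u}(X_0;X_u)$ is continuous at $u=t$, as is the case under \textnormal{(D)}, then
\[
\frac{d}{dt}I(X_0;X_t) = -\frac12 J_{b_t}(X_0;X_t) = -\frac12\mmse_{b_t}(\varphi_t|X_t).
\]
\end{theorem}

\subsubsection{Entropy}

The proof of~\eqref{Eq:Main} in~\cite{WJL17} goes through a formula for $H(X_t) = -\int p_t\log p_t$, which is Theorem~5 there. We do not need it, but include it so that all three identities are proved here. For this one we keep assumption (D) and use the usual generator calculation, for which we claim no novelty.

\begin{theorem}\label{Thm:Ent} [Proof in Appendix~\ref{AppEnt}]
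If $a$ and $\sigma$ are smooth, $p_t$ is regular, and \textnormal{(D)} holds, then
\[
\frac{d}{dt}H(X_t) = \frac12 J_{b_t}(X_t) + \E[c_t(X_t)],
\]
where $c_t = \nabla\cdot a(\cdot,t) - \frac12\sum_{i,j}\partial_i\partial_j (b_t)_{ij}$.
\end{theorem}

\subsection{Special cases}

The continuity required in Theorem~\ref{Thm:I} can be checked without estimating the output density. Let $\xi_u = \sigma(X_u,u)^\top\varphi_u$, and suppose $\E|\xi_u|^4$ is bounded for $u$ near $t$. The process
\[
V_u = \xi_u - \sigma(X_u,u)^\top\nabla\log p_u(X_u)
\]
has continuous paths. By Lemma~\ref{Lem:Pyth}, $V_u = \xi_u - \E[\xi_u|X_u]$, so $\E|V_u|^4 \le 16\,\E|\xi_u|^4$. Hence $|V_u|^2$ is uniformly integrable near $t$, and $J_{b_u}(X_0;X_u) = \E|V_u|^2$ is continuous at $t$.

In the three scalar examples of~\cite{WJL17}, $\xi_t$ is Gaussian, with mean and variance continuous in $t>0$. The densities are regular, being Gaussian mixtures in $y$ or in $\log y$. The following formulas therefore hold at every $t>0$, for every input whose mutual information is finite at positive times.

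\subsubsection{Brownian motion}
For $dX_t = dW_t$, we have $\xi_t = -(X_t-X_0)/t$, which gives the I-MMSE relation
\[
\frac{d}{dt}I(X_0;X_t) = -\frac{1}{2t^2}\mmse(X_0|X_t).
\]

\subsubsection{Ornstein-Uhlenbeck process}
For $dX_t = -\alpha X_t\,dt + dW_t$ with $\alpha>0$, put $v_t = (1-e^{-2\alpha t})/(2\alpha)$. Then $\xi_t = -(X_t - e^{-\alpha t}X_0)/v_t$, and
\[
\frac{d}{dt}I(X_0;X_t) = -\frac{e^{-2\alpha t}}{2v_t^2}\mmse(X_0|X_t).
\]

\subsubsection{Geometric Brownian motion}
For $dX_t = mX_t\,dt + \gamma X_t\,dW_t$ on $U=(0,\infty)$ with $\gamma>0$, we have
\[
\xi_t = -\frac{\log(X_t/X_0) - (m-\gamma^2/2)t}{\gamma t} - \gamma,
\]
and so
\[
\frac{d}{dt}I(X_0;X_t) = -\frac{1}{2\gamma^2t^2}\mmse(\log X_0|X_t).
\]

\section{Discussion and future work}
\label{SecDiscussion}

The proof accounts for the form of~\eqref{Eq:Main}. The drift is absent because it contributes no quadratic variation. The weight $b_t$ is the rate of quadratic variation of $X$, and the factor $\frac12$ is the one in It\^o's formula. The coefficients are never differentiated in the proofs of Theorems~\ref{Thm:KL} and~\ref{Thm:I}.

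The logarithm plays no special role. For any $f$ allowed in Lemma~\ref{Lem:Convex} and $r_u = p_u/q_u$, the same proof gives~\eqref{Eq:KL} with the divergence replaced by $\int q_u f(r_u)$ and the integrand replaced by $\int q_u f''(r_u)\|\nabla r_u\|_{b_u}^2$. For regular densities, this recovers the dissipation formula in~\cite[Corollary~1.6]{FJ16}.

Smoothness is what makes the likelihood ratio a forward semimartingale with the known quadratic variation~\eqref{Eq:Ito1}. It would be interesting to reach the rough densities of~\cite{FJ16} by estimating the sums~\eqref{Eq:QV} directly. The jump-diffusion channels of~\cite{FZGW25} are another natural target, since jumps, like quadratic variation, can be read from the path in either direction.

\appendices

\section{Proofs of the lemmas}

\subsection{Proof of Lemma~\ref{Lem:Pyth}}
\label{AppPyth}

On a compact set $C\subset U$, the matrix $b_t$ is uniformly positive definite, so
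\[
\int\!\!\int_C |\nabla_y p_t(y|x)|\,dy\,\mu(dx) = \E\big[|\varphi_t|\,\mathbf 1_{X_t\in C}\big] < \infty .
\]
By Fubini's theorem, $\int\nabla_y p_t(y|x)\,\mu(dx)$ is then the weak gradient of $p_t$, so it equals $\nabla p_t(y)$ for almost every $y$. Dividing by $p_t(y)$ gives $\E[\varphi_t|X_t] = \nabla\log p_t(X_t)$. Thus~\eqref{Eq:Phi} is the mmse. By orthogonality of conditional expectation, it also equals
\[
\E\|\varphi_t\|^2_{b_t(X_t)} - \E\big\|\E[\varphi_t|X_t]\big\|^2_{b_t(X_t)},
\]
which is $J_{b_t}(X_t|X_0) - J_{b_t}(X_t)$. \qed

\subsection{Proof of Lemma~\ref{Lem:Convex}}
\label{AppConvex}

In~\eqref{Eq:Ito2}, let $\tau_n$ be the first time that $|N|$ reaches $n$, or $T$ if there is none. The stopped process $N$ is a bounded martingale, so
\[
\E f(M_{\tau_n}) = \E f(M_0) + \frac12\,\E\int_0^{\tau_n} f''(M)\,d[M].
\]
Almost surely $\tau_n = T$ for large $n$, so the right side tends to the desired limit by monotone convergence. The left side is at most $\E f(M_T)$, by optional stopping and Jensen's inequality. Its lower limit is at least $\E f(M_T)$, by Fatou's lemma. \qed

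\section{Proofs of the De Bruijn identities}

\subsection{Proof of Theorem~\ref{Thm:KL}}
\label{AppKL}

Let $X$ be the output process with densities $q_u$, and put $r_u = p_u/q_u$ and $R_u = r_u(X_u)$.

\emph{Backward in time, $R$ is a martingale.} For $u\in[s,t]$ and bounded measurable $g$,
\[
\E[R_s\,g(X_u)] = \int p_s\,P_{s,u}g = \int p_u\,g = \E[R_u\,g(X_u)].
\]
Together with the Markov property, this gives
\[
R_u = \E[R_s\,|\,X_u] = \E[R_s\,|\,(X_w)_{w\ge u}].
\]
So $M_v = R_{t-v}$, for $0\le v\le t-s$, is a positive continuous martingale in the filtration $\sigma(X_w : w\ge t-v)$, and hence in its usual augmentation.

\emph{Its quadratic variation is the forward one.} The sum~\eqref{Eq:QV} for $M$ over a partition of $[0,v]$ is the sum for $R$ over the reflected partition of $[t-v,t]$. The limits agree, so by~\eqref{Eq:Ito1},
\[
[M]_v = \int_{t-v}^t \|\nabla r_u(X_u)\|^2_{b_u(X_u)}\,du .
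\]
This holds almost surely for each $v$, and hence for all $v$ at once by continuity.

Now take $f(z) = z\log z - z + 1 \ge 0$. Then $f''(z) = 1/z$ and $\E f(R_u) = K(p_u\,\|\,q_u)$, so Lemma~\ref{Lem:Convex} and Tonelli's theorem give
\[
K(p_s\,\|\,q_s) = K(p_t\,\|\,q_t) + \frac12\int_s^t\!\!\int q_u\frac{\|\nabla r_u\|_{b_u}^2}{r_u}\,dx\,du.
\]
The inner integrand is $p_u\|\nabla\log r_u\|_{b_u}^2$, which proves~\eqref{Eq:KL}. The derivative form follows from the fundamental theorem of calculus. \qed

\subsection{Proof of Theorem~\ref{Thm:I}}
\label{AppI}

We use the familiar expression of mutual information as an average divergence, as in~\cite{LMW24}:
\[
I(X_0;X_u) = \int K\big(p_u(\cdot|x)\,\|\,p_u\big)\,\mu(dx).
\]
Apply~\eqref{Eq:KL} to the outputs $p_u(\cdot|x)$ and $p_u$, and integrate against $\mu(dx)$. All terms are nonnegative, so Tonelli's theorem and~\eqref{Eq:Phi} give~\eqref{Eq:I}. The derivative form follows from Lemma~\ref{Lem:Pyth} and the fundamental theorem of calculus. \qed

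\subsection{Proof of Theorem~\ref{Thm:Ent}}
\label{AppEnt}

Write $p = p_t$ and $Lh = a\cdot\nabla h + \frac12\Tr(b_t\nabla^2h)$. It\^o's formula gives the Fokker-Planck equation in the form $\int h\,\partial_t p = \int p\,Lh$, for smooth $h$ of compact support. Under (D), this extends to $h = \log p$, and $\int\partial_t p = 0$. By the chain rule, $p\,L\log p = Lp - \frac12 p\,\|\nabla\log p\|_{b_t}^2$. Therefore
\[
\frac{d}{dt}H(X_t) = -\int p\,L\log p = \frac12 J_{b_t}(X_t) - \int Lp,
\]
and integration by parts gives $-\int Lp = \int p\,c_t$. \qed

\end{document}
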